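# Sharp Landscape Analysis of Stochastic Policy Gradient Methods via Poisson Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient methods see a non-concave objective only through sampled trajectories. Liu (2024) stated that, with $n$ trajectories per parameter, each non-degenerate stationary point has an empirical counterpart within distance $\tilde O(\sqrt{|\mathcal S||\mathcal A|/n})$, provided that the parameters lie in a ball and $n\gtrsim|\mathcal S||\mathcal A|$. We construct a smooth, unbiased empirical objective from on-policy trajectories and prove a stronger theorem for it. Any $m$ stationary points with Hessian gap $\zeta$ have counterparts of the same index within distance $O\big(\zeta^{-1}(1-\gamma)^{-3/2}\sqrt{\log(m/\delta)/n}\big)$. This bound involves neither the size of the decision process, the parameter dimension $d$, nor a radius, and it is optimal up to a constant. The required sample size grows as $\sqrt d$ under Liu's smoothness assumptions and polylogarithmically in $d$ for softmax policies. We also obtain minimax rates of uniform convergence for the objective, gradient and Hessian, and a full one-to-one correspondence of stationary points. For finite decision processes, uniform convergence holds on the whole parameter space.

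**Keywords:** Reinforcement Learning · Policy Gradient · Nonconvex Optimization · Poisson Process · Minimax Rates.

## 1 Introduction

Policy gradient (PG) methods [1] optimize a parametrized policy by running it and following an estimated gradient. The objective is not concave, so much of their theory concerns first- and second-order stationary points [2,3]. A question that precedes the choice of algorithm is how many trajectories are needed for the sampled landscape to reproduce the stationary points of the true one.

In supervised learning, Mei, Bai and Montanari [4] obtained such a correspondence from uniform convergence of gradients and Hessians, with error of order $\sqrt{d\log n/n}$. Liu [5], the work closest to ours, carried this approach over to PG with $d=|\mathcal S||\mathcal A|$. The transfer meets an obstacle, because the law of a trajectory depends on the parameter. The average return of a fixed sample is constant in the parameter, while resampling at every parameter does not give a differentiable function. The samples at different parameters must be coupled before one can speak of empirical stationary points, and [5] does not specify a coupling.

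We supply one, and then improve the main theorem of [5]. The table treats bounds on the derivatives of the log-policy as constants. Here $h\asymp(1-\gamma)^{-1}$, $H\gtrsim h$ is the truncation horizon of [5], $r$ is the radius of its parameter ball, and $\Lambda=\log(2m/\delta)$.

| | Sample size | Distance between paired points |
|---|---|---|
| [5, Theorem 4], as stated | $\frac{h^2Hd\log(n/\delta)}{\zeta^2}+\frac{hHr}{\zeta}$ | $\frac h\zeta\sqrt{\frac{Hd\log(n/\delta)}n}+\frac{hHr}{\zeta n}$ |
| Theorem 3 | $(1+h^4/\zeta^2)\sqrt d\,\Lambda$ | $\frac{h^{3/2}}\zeta\sqrt{\Lambda/n}$ |
| Corollary 1 (softmax) | $(1+h^4/\zeta^2)\,\mathrm{polylog}(d)\,\Lambda$ | $\frac{h^{3/2}}\zeta\sqrt{\Lambda/n}$ |
| Theorem 5 (lower bound) | $(h^4/\zeta^2)\Lambda$ | $\frac{h^{3/2}}\zeta\sqrt{\Lambda/n}$ |

Our upper bounds require the Hessian gap to persist over the stated distance, a condition that the proof in [5] also uses. Our sample size has one more power of the horizon. The Hessian calculation in [5] omits the outer product of the scores, and we show that the resulting Hessian rate cannot be attained (Remark 3).

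Uniform value estimates were previously obtained from trajectory trees [6], from common random numbers in a simulator [7], and from importance sampling [8]. The first two need more than ordinary rollouts, and the third can be exponentially expensive in the horizon. Paczolay et al. [9] couple gradient estimates at two policies, whereas we need to couple all policies. Coupling a family of laws through one Poisson process is an established idea [10,11], and softened thresholds have been used to relax Poisson counts [12]. Localizing an estimator through its gradient at the target is also classical; see [13]. To our knowledge, the smooth on-policy objective below and its landscape bounds are new.

## 2 Preliminaries

Consider a Markov decision process (MDP) with standard Borel state and action spaces $\mathcal S,\mathcal A$, rewards $r(s,a)\in[0,1]$, discount factor $\gamma\in(0,1)$, and a fixed initial law. For $\theta\in\mathbb R^d$, the policy $\pi_\theta(\cdot|s)$ is a positive density with respect to a fixed measure on $\mathcal A$, which is counting measure if $\mathcal A$ is finite. The objective is
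$$V(\theta)=\mathbb E_\theta\sum_{j\ge0}\gamma^jr(s_j,a_j).$$

Put $h=1/(1-\sqrt\gamma)$, so that $(1-\gamma)^{-1}\le h\le2(1-\gamma)^{-1}$. As in [2], we split the discount between a random horizon and the payoff. An *episode* $\tau=(s_0,a_0,\dots,s_{T-1},a_{T-1})$ has an independent length with $\mathbb P(T=j)=\gamma^{(j-1)/2}/h$. Define
$$R(\tau)=h\gamma^{(T-1)/2}r(s_{T-1},a_{T-1}),\qquad \ell_\theta(\tau)=\sum_{j<T}\log\pi_\theta(a_j|s_j).$$
Then $\mathbb ET=h$ and $\mathbb E_\theta R=V(\theta)$. The law of an episode is $e^{\ell_\theta(\tau)}\mu(d\tau)$, where the $\sigma$-finite measure $\mu$ contains the unknown dynamics and does not depend on $\theta$.

Let $\Pi_1,\dots,\Pi_n$ be independent Poisson processes of pairs $(\tau,y)$, $y\in\mathbb R$, with intensity $\nu=\mu(d\tau)e^y\,dy$. Let $\psi(x)=c_\psi e^{-1/x}$ for $x>0$ and $\psi(x)=0$ otherwise, with $c_\psi$ chosen so that $\int_0^\infty\psi(x)e^{-x}dx=1$. The empirical objective is
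$$\hat V_n(\theta)=\frac1n\sum_{i=1}^nf_i(\theta),\qquad f_i(\theta)=\sum_{(\tau,y)\in\Pi_i}w_\theta(\tau,y),\qquad w_\theta(\tau,y)=R(\tau)\,\psi(\ell_\theta(\tau)-y).\tag{1}$$

Call a point *active at $\theta$* if $y\le\ell_\theta(\tau)$. The substitution $x=\ell_\theta(\tau)-y$ shows that the active points are $\mathrm{Poisson}(n)$ many independent episodes of $\pi_\theta$, each with an independent mark $x\sim\mathrm{Exp}(1)$. Moreover,
$$\nabla\hat V_n(\theta)=\frac1n\sum_{\text{active}}\psi'(x)\,R(\tau)\sum_{j<T}\nabla\log\pi_\theta(a_j|s_j).$$
Since $\mathbb E\psi'(x)=1$, this is a REINFORCE estimator with independent weights of mean one.

Throughout, $E_n=\hat V_n-V$, $B(\theta,r)$ is a closed Euclidean ball, and $\delta\in(0,1/4]$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

## 3 Uniform Convergence Results

The following assumption with $p=3$ corresponds to Assumptions 1–3 of [5].

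**Assumption 1.** *For an integer $p\ge3$, each map $\theta\mapsto\log\pi_\theta(a|s)$ is $C^p$. There are $G_1,\dots,G_p>0$ with $\|\nabla^j\log\pi_\theta(a|s)\|_F\le G_j$ for all $\theta,s,a$ and $1\le j\le p$.*

Set
$$\sigma=\max\Big\{G_1\sqrt h,\ \max_{2\le j\le p}(hG_j)^{1/j}\Big\}.$$
For fixed $G_j$, we have $\sigma\asymp\sqrt h$.

**Lemma 1.** *Let $\mathcal A$ be finite and $\pi_\theta(a|s)\propto\exp\langle\theta,\phi(s,a)\rangle$ with $\|\phi\|_2\le1$. This includes the tabular softmax policy. Assumption 1 holds for every $p$, with $G_1=2$ and $G_j=j^{2j}$ for $j\ge2$. Hence $\sigma\le p^2\sqrt h$.*

*Proof.* The gradient of $\log\pi_\theta$ is $\phi$ minus its mean. For $j\ge2$, its $j$th derivative is minus the $j$th cumulant tensor of $\phi$. The moment–cumulant formula has at most $j^j$ terms, with coefficients of size at most $(j-1)!$. Each term is a tensor product of moment tensors, and so has Frobenius norm at most one. □

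**Proposition 1.** *Under Assumption 1, $\hat V_n$ is almost surely $C^p$ on $\mathbb R^d$, and $\mathbb E\nabla^k\hat V_n=\nabla^kV$ for $0\le k\le p$. Its values and derivatives along any adaptively chosen sequence of parameters can be sampled exactly. A query at $\theta$ uses $\mathrm{Poisson}(n)$ episodes of $\pi_\theta$ and no other access to the MDP.*

The proof is in Appendix A. As in the iteration counts of [5], $n$ is the cost of one query, so $q$ queries cost $nq$ episodes on average.

### 3.1 Uniform Convergence of Objective, Gradient and Hessian

**Theorem 1.** *Suppose Assumption 1 holds with $p=3$. Choose $\Theta$ and $D$ in either of the following ways.*

*(a) $\Theta$ is covered by $\mathcal N$ balls of radius $1/(12\sigma)$, and $D=d+\log\mathcal N$. For $\Theta=B(0,r)$ one may take $D=d+d\log(1+24\sigma r)$.*

*(b) $\mathcal S$ and $\mathcal A$ are finite, $\Theta=\mathbb R^d$, and $D=|\mathcal S||\mathcal A|\log(2|\mathcal A|hn)$.*

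*If $n\ge D+\log(1/\delta)$, then with probability at least $1-\delta$,*
$$\sup_{\theta\in\Theta}\|\nabla^k\hat V_n(\theta)-\nabla^kV(\theta)\|_{op}\le Ch\sigma^k\sqrt{\frac{D+\log(1/\delta)}n},\qquad k=0,1,2.$$

*Remark 1.* Part (b) removes the bounded-parameter restriction identified in [5, Remark 2]. It covers softmax policies arbitrarily close to deterministic ones, and it holds for every $d$.

### 3.2 Optimality of the Rates

The lower bounds apply to every construction with the same cost per query.

**Definition 1.** *A landscape of budget $n$ assigns to each MDP a random $C^2$ function $\tilde V$ on $\mathbb R^d$ with the following property. For every list of $q$ parameters, one algorithm samples the joint law of the values, gradients and Hessians of $\tilde V$ on that list, using at most $nq$ episodes in expectation. The algorithm may use any policies and episode lengths, but it is not given the transition kernel.*

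**Theorem 2.** *Let $\gamma\ge1/2$, $k\in\{0,1,2\}$, $r\ge Cd^2+h$ and $n\ge C(d\log r+\log(1/\delta))$. There is a policy class, with $G_1,G_2,G_3$ equal to an absolute constant, for which every landscape of budget $n$ satisfies*
$$\sup_{\theta\in B(0,r)}\|\nabla^k\tilde V(\theta)-\nabla^kV(\theta)\|_{op}\ge c\,h^{1+k/2}\sqrt{\frac{d\log r+\log(1/\delta)}n}$$
*with probability greater than $\delta$ on some finite MDP.*

In this range, Theorem 1(a) is therefore sharp in $h,d,r,n$ and $\delta$ together.

### 3.3 Proof Sketch

The score of an episode is a martingale, so it has size $\sqrt h$. On a ball of radius $1/(12\sigma)$, the log-likelihood therefore changes by $O(1)$, and only $O(1)$ points of each $\Pi_i$ are ever active. This bounds the $k$th derivative of $f_i$ at scale $h\sigma^k$, independently of the dimension. A local maximal inequality and a covering then give part (a). For part (b), we cover the table of action probabilities and directional scores instead of the parameter space. Theorem 2 reduces estimation to many simultaneous coin-testing problems. Full proofs are in Appendices A–C.

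## 4 Characterizing the Empirical Landscape

We allow any deterministic $C^2$ regularizer $\Omega$, and write $J=V+\Omega$ and $\hat J_n=\hat V_n+\Omega$. The case $\Omega=0$ is that of [5]. A regularizer is useful for the full tabular softmax, where shift invariance makes $\nabla^2V$ singular everywhere.

**Definition 2.** *The gap of a symmetric matrix is the smallest absolute value of its eigenvalues. Its index is the number of negative eigenvalues. The gap and index of a function at a point are those of its Hessian.*

For $\zeta>0$ and $m\ge1$, put
$$\kappa=\max\Big\{1,\frac{h\sigma^2}\zeta\Big\},\qquad\Lambda=\log\frac{2m}\delta,\qquad\Delta_n=\frac{C_0G_1h^{3/2}}\zeta\sqrt{\frac\Lambda n},$$
where $C_0$ is an absolute constant fixed in the proof. The next theorem is the main result.

**Theorem 3.** *Suppose Assumption 1 holds. Let $\theta_1,\dots,\theta_m\in\mathbb R^d$ be distinct stationary points of $J$, and suppose $J$ has gap at least $\zeta$ on each $B(\theta_i,r_0)$. Assume*
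$$n\ge p^C\kappa^2d^{1/(p-1)}\Lambda\qquad\text{and}\qquad\Delta_n\le r_0.\tag{2}$$
*Then, with probability at least $1-\delta$, the function $\hat J_n$ has distinct stationary points $\theta_1',\dots,\theta_m'$ with*
$$\|\theta_i'-\theta_i\|_2<\Delta_n.$$
*On the same event, $\hat J_n$ has gap at least $\zeta/2$ and the index of $\theta_i$ throughout $B(\theta_i,\Delta_n)$. If $\theta_i$ is a local maximum or minimum, then $\theta_i'$ is the only stationary point of $\hat J_n$ in that ball.*

For $p=3$, the first condition in (2) reads $n\ge C\kappa^2\sqrt d\,\Lambda$. Taking $p=3+\lfloor\log d\rfloor$ in Lemma 1, so that $d^{1/(p-1)}\le e$, gives the following.

**Corollary 1.** *For the softmax policies of Lemma 1, the first condition in (2) may be replaced by*
$$n\ge(3+\log d)^C\,(1+h^4/\zeta^2)\,\Lambda.$$

*Remark 2.* Suppose $\Omega=0$ and $p=3$. Lemma 5 gives $\|\nabla^3V\|_F\le Ch\sigma^3$. A gap of $2\zeta$ at $\theta_i$ thus implies the hypothesis with $r_0=c\zeta/(h\sigma^3)$, and $n\ge C\kappa^4\Lambda$ then ensures $\Delta_n\le r_0$. The Frobenius assumptions also force $\zeta\sqrt d\le Ch\sigma^2$ in this case, here as in [5]. Our comparisons of dimension dependence are made at equal $\zeta$.

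To exclude additional empirical stationary points, we use the condition of [4]. Call $J$ *$(\epsilon,\zeta)$-strongly Morse* on a closed set $\Theta$ if $\|\nabla J\|_2>\epsilon$ on $\partial\Theta$, and $J$ has gap at least $\zeta$ at every point of $\Theta$ where $\|\nabla J\|_2\le\epsilon$.

**Theorem 4.** *In the setting of Theorem 1, let $\Theta$ be closed and let $J$ be $(\epsilon,\zeta)$-strongly Morse on $\Theta$. Suppose*
$$n\ge C\big(\kappa^2+h^2\sigma^2/\epsilon^2\big)\big(D+\log(1/\delta)\big).$$
*With probability at least $1-\delta$, there is an index-preserving bijection between all stationary points of $J$ in $\Theta$ and all those of $\hat J_n$ in $\Theta$. If there are $m$ such points, with $1\le m<\infty$ and $n\ge\Lambda$, then on the same event every pair is at distance less than $\Delta_n$.*

The sample size here involves $D$, but the distance does not.

For the converse, say that $\tilde V$ *resolves* a local extremum $\theta_i$ *at scale $\Delta$* if it has exactly one stationary point in $B(\theta_i,\Delta)$, and that point is an interior local extremum of the same type. Theorem 3 gives resolution at scale $\Delta_n$.

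**Theorem 5.** *Let $\gamma\ge1/2$, $m\ge1$ and $0<\zeta\le ch^2$. In each case below there is a finite family of finite MDPs with a common policy class, where $d=1$ and $G_1,G_2,G_3$ are absolute constants. Each objective $V$ has $m$ local extrema $\theta_i$, with gap at least $\zeta$ on $B(\theta_i,c/\sqrt h)$.*

*(a) If $n\ge Ch^4\zeta^{-2}\Lambda$, there is a scale $\Delta\asymp h^{3/2}\zeta^{-1}\sqrt{\Lambda/n}$ at which every landscape of budget $n$ fails to resolve some $\theta_i$, with probability greater than $\delta$ on some member of the family.*

*(b) If $n\le ch^4\zeta^{-2}\Lambda$, the same failure occurs for every prescribed scale $\Delta>0$.*

Theorem 5 is proved in Appendix D. Theorems 3 and 4 use a quantitative form of the classical continuation method.

**Lemma 2.** *Let $J,E$ be $C^2$ and put $J_t=J+tE$. Suppose that $J$ has gap at least $\zeta$ and $\|\nabla^2E\|_{op}\le\zeta/2$ on a closed set $\mathcal K$. A stationary point $\theta_*\in\operatorname{int}\mathcal K$ of $J_0$ continues uniquely to a path $\theta(t)$ of stationary points of $J_t$, until $t=1$ or the path reaches $\partial\mathcal K$. The path has constant index and length at most $4\|\nabla E(\theta_*)\|_2/\zeta$. The same holds backwards from a stationary point of $J_1$.*

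*Proof.* By Weyl's inequality, every $J_t$ with $t\in[0,1]$ has gap at least $\zeta/2$ on $\mathcal K$. The implicit function theorem gives a locally unique path with $\dot\theta=-(\nabla^2J_t)^{-1}\nabla E$. No eigenvalue crosses zero along it. If $L(t)$ denotes its length, then
$$\|\nabla E(\theta(t))\|_2\le\|\nabla E(\theta_*)\|_2+\tfrac\zeta2L(t),\qquad\text{so}\qquad\dot L\le\tfrac2\zeta\|\nabla E(\theta_*)\|_2+L.$$
Grönwall's inequality gives $L\le2(e-1)\|\nabla E(\theta_*)\|_2/\zeta$. The path therefore has a limit in $\mathcal K$ at the end of its interval of existence, and it extends if that limit is interior. The backward argument is identical. □

Two such paths that meet must coincide, because the set of times at which they agree is both open and closed.

*Proof of Theorem 3.* By Lemmas 3(b) and 5(iii), and since $n\ge\Lambda$, we can fix $C_0$ so that with probability at least $1-\delta/2$,
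$$\max_i\|\nabla E_n(\theta_i)\|_2\le\zeta\Delta_n/8.\tag{3}$$

We need the Hessian only on the balls $B(\theta_i,\Delta_n)$. Let $a=p^{C_1}\sigma$, with $C_1$ from Lemma 5(ii), and put $e_n=\kappa\sqrt{\Lambda/n}$ and $d_*=d^{1/(2p-2)}$. We have $\sigma\Delta_n\le C_0e_n$, and (2) says that $e_nd_*\le p^{-C/2}$. If the exponent in (2) is large enough, then $a\Delta_n\le1/(12d_*)$.

Apply Lemma 6 on each ball with $k=2$ and $x=\Lambda$. With probability at least $1-\delta/2$,
$$\max_i\sup_{B(\theta_i,\Delta_n)}\|\nabla^2E_n\|_{op}\le\frac{Cha^2}{\sqrt n}\Big(\sqrt\Lambda+\sum_{j\ge0}(a\Delta_n)^j+\sqrt d\,(a\Delta_n)^{p-2}\Big).$$
Since $\sqrt d=d_*^{\,p-1}$, the bracket is at most $Cd_*\sqrt\Lambda$. The right side is thus at most $Cp^{2C_1}\zeta e_nd_*$. This is at most $\zeta/2$ when the exponent in (2) is large enough.

Now apply Lemma 2 with $\mathcal K=B(\theta_i,\Delta_n)$. By (3), the path from $\theta_i$ has length at most $\Delta_n/2$, so it reaches $t=1$. Its endpoint is $\theta_i'$, and different paths have different endpoints. The gap of $\hat J_n$ is at least $\zeta/2$ on the ball, so its index is constant there. If that index is $0$ or $d$, strict convexity or concavity gives uniqueness. □

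*Proof of Theorem 4.* By Theorem 1, with probability at least $1-\delta/2$ we have $\|\nabla E_n\|_2\le\epsilon/2$ and $\|\nabla^2E_n\|_{op}\le\zeta/2$ on $\Theta$. Put $\mathcal K=\{\theta\in\Theta:\|\nabla J(\theta)\|_2\le\epsilon\}$.

Every stationary point of $J+tE_n$ in $\Theta$ satisfies $\|\nabla J\|_2\le\epsilon/2$, so it lies in $\operatorname{int}\mathcal K$. The forward and backward paths of Lemma 2 therefore exist on all of $[0,1]$. They define mutually inverse, index-preserving maps. The distance bound follows by intersecting with the event (3). □

## 5 Conclusion

A Poisson coupling turns on-policy samples into one smooth empirical objective. Its derivatives converge uniformly at minimax rates, and its stationary points converge at an optimal rate with no explicit dimension factor. For softmax policies, recovering prescribed stationary points and their indices costs only a polylogarithmic factor in the dimension. We do not know whether the factor $d^{1/(p-1)}$ in Theorem 3 is necessary, and we have not proved a lower bound matching the factor $|\mathcal S||\mathcal A|$ in Theorem 1(b).

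## A Technical Lemmas

**Lemma 3 (standard inequalities).**

*(a) [14, Theorem 3.5] If $S$ is a sum of $j$ Hilbert-valued martingale differences, each of norm at most $G$, then $\mathbb P(\|S\|>xG\sqrt j)\le2e^{-x^2/2}$.*

*(b) [15] Let $X_i$ be i.i.d. in a separable Banach space with $\mathbb Ee^{\|X_1\|/b}\le e$, and put $Z=\|n^{-1}\sum_i(X_i-\mathbb EX_i)\|$. With probability at least $1-e^{-x}$,*
$$Z\le\mathbb EZ+Cb\big(\sqrt{x/n}+x/n\big).$$
*In a Hilbert space, a finite second moment alone gives $\mathbb EZ\le(\mathbb E\|X_1\|^2/n)^{1/2}$.*

*(c) [16, Example 19.7 and Corollary 19.35] Let $g_i$ be i.i.d. random functions on the product of two unit balls of $\mathbb R^d$. If a random variable $M$ bounds both $\sup|g_1|$ and the Lipschitz constant of $g_1$, then*
$$\mathbb E\sup\Big|\frac1n\sum_i(g_i-\mathbb Eg_i)\Big|\le C\|M\|_{L^2}\sqrt{d/n}.$$

In Appendices A and B, write $t=T/h$. Since $\sqrt\gamma=1-1/h$,
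$$\mathbb P(t>x)\le e^{1-x},\qquad 0\le R\le e\,h\,e^{-t}.\tag{4}$$

For $x>0$, we have $\operatorname{Re}(1/z)\ge2/(3x)$ on the disc $|z-x|\le x/2$. Cauchy's estimate gives
$$|\psi^{(j)}(x)|\le c_\psi\,j!\,(2/x)^je^{-2/(3x)}\le c_\psi3^j(j!)^2.\tag{5}$$

**Lemma 4.** *Let a policy have log-likelihood $\bar\ell$ and episode law $\bar P$. Let $\xi(\tau)\ge0$ satisfy $\bar P(\xi>x\mid T)\le2e^{-x^2/2}$. Put*
$$Q=\xi\sqrt t+t,\qquad F_k=(1+\xi)^k\mathbf 1\{y\le\bar\ell+Q/12\},\qquad U_k=\sum_{\Pi_1}F_k.$$
*Then $\|U_k\|_{L^2}\le C(C(k+1))^{k/2}$. For $k\le2$, we also have $\mathbb Ee^{U_k/C}\le e$, and $\int F_k\mathbf 1_{\mathcal B}\,d\nu\le C\bar P(\mathcal B)^{1/2}$ for every event $\mathcal B$ of episodes.*

*Proof.* Since $Q/3\le\xi^2/6+t/2$, the tail bounds on $\xi$ and $t$ give $\bar{\mathbb E}e^{Q/3}\le C$. Integrate over $y$ and apply Hölder's inequality with exponents $4,4,2$. For integers $q\ge1$,
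$$\int F_k^q\mathbf 1_{\mathcal B}\,d\nu=\bar{\mathbb E}\big[(1+\xi)^{kq}e^{Q/12}\mathbf 1_{\mathcal B}\big]\le C\big(C(kq+1)\big)^{kq/2}\bar P(\mathcal B)^{1/2}.$$
For $k\le2$, this gives $\int F_k^q\,d\nu\le C^qq!$. The remaining claims follow from the Poisson identities
$$\mathbb EU_k^2=\int F_k^2\,d\nu+\Big(\int F_k\,d\nu\Big)^2,\qquad\log\mathbb Ee^{\lambda U_k}=\int(e^{\lambda F_k}-1)\,d\nu.\qquad\square$$

**Lemma 5.** *Suppose Assumption 1 holds. Fix $\theta_0$, and let $M_k$ be the supremum of $\|\nabla^kf_1\|_F$ over $B(\theta_0,1/(12\sigma))$. Then:*

*(i) $\mathbb E\exp\big(M_k/(Ch\sigma^k)\big)\le e$ for $k=0,1,2$.*

*(ii) $\|M_k\|_{L^2}\le h(p^{C_1}\sigma)^k$ for $1\le k\le p$, where $C_1\ge1$ is absolute.*

*(iii) $\mathbb E\exp\big(\|\nabla f_1(\theta_0)\|_2/(CG_1h^{3/2})\big)\le e$.*

*Proof.* The bound $\pi_\theta\le e^{G_1\|\theta-\theta_0\|}\pi_{\theta_0}$ justifies differentiating $\int\pi_\theta=1$, so each score has conditional mean zero. By Lemma 3(a), applied conditionally on $T$, we may use Lemma 4 with
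$$\bar\ell=\ell_{\theta_0},\qquad\xi=\|\nabla\ell_{\theta_0}\|_2/(G_1\sqrt T).$$

For $j\ge2$, we have $\|\nabla^j\ell_\theta\|_F\le TG_j\le\sigma^jt$. Integrating along segments from $\theta_0$ gives, on the ball,
$$\|\nabla\ell_\theta\|_2\le\sigma Q,\qquad\ell_\theta\le\ell_{\theta_0}+Q/12.$$

Faà di Bruno's formula writes $\nabla^kw_\theta$ as a sum of at most $k^k$ terms, with $0^0=1$. Each is $R$ times a derivative of $\psi$ times a tensor product of derivatives of $\ell_\theta$ of total order $k$. Also,
$$e^{-t}(1+Q)^k\le e^{-t}(1+t)^k(1+\xi)^k\le e\,k!\,(1+\xi)^k.$$
Together with (4) and (5), this yields $\|\nabla^kw_\theta\|_F\le C3^kk^{4k}h\sigma^kF_k$ on the ball. Lemma 4 now gives (i) and (ii).

At the center,
$$\|\nabla w_{\theta_0}\|_2\le Che^{-t}G_1\sqrt{ht}\,\xi\,\mathbf 1\{y\le\ell_{\theta_0}\}\le CG_1h^{3/2}F_1,$$
which gives (iii). □

*Proof of Proposition 1.* The preceding proof shows that the points active somewhere in $B(\theta_0,1/(12\sigma))$ lie in a set of finite $\nu$-measure. A countable cover shows that (1) is almost surely a locally finite sum, and hence is $C^p$. Campbell's formula gives
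$$\mathbb Ef_1(\theta)=\int Re^{\ell_\theta}d\mu\int_0^\infty\psi(x)e^{-x}dx=V(\theta).$$
Lemma 5 permits differentiation under the expectation.

To answer a query at $\theta$, run $\mathrm{Poisson}(n)$ episodes of $\pi_\theta$. Give each the height $y=\ell_\theta(\tau)-x$, with an independent $x\sim\mathrm{Exp}(1)$. Discard the new points that are active at an earlier query, and store the others. Testing activity requires only the policy.

Conditionally on earlier queries, the process $\bigcup_i\Pi_i$ outside their active sets is Poisson with the restricted intensity $n\nu$. This follows by induction from independence on disjoint sets. The procedure therefore reveals the next portion of the process with the correct conditional law. The stored points active at $\theta$ determine the value and all derivatives there. □

**Lemma 6.** *In the setting of Lemma 5, let $k\in\{0,1,2\}$, $0<b\le1/(12\sigma)$ and $x>0$. With probability at least $1-e^{-x}$,*
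$$\sup_{B(\theta_0,b)}\|\nabla^kE_n\|_{op}\le Ch\sigma^k\Big(\sqrt{\frac xn}+\frac xn\Big)+\frac C{\sqrt n}\Big(\sum_{j=k}^{p-1}b^{j-k}\|M_j\|_{L^2}+\sqrt d\,b^{p-k}\|M_p\|_{L^2}\Big).$$

*Proof.* Apply Lemma 3(b) in the space of continuous symmetric tensor fields on the ball, using Lemma 5(i). It remains to bound the expected supremum.

For $\|u\|_2\le1$, expand $\nabla^kf_i(\theta_0+bu)$ in $u$ to degree $p-k-1$. The centered average of the polynomial parts is bounded by
$$\sum_{j=k}^{p-1}b^{j-k}\|\nabla^jE_n(\theta_0)\|_F.$$
The Frobenius norm is a Hilbert norm, so $\mathbb E\|\nabla^jE_n(\theta_0)\|_F\le\|M_j\|_{L^2}/\sqrt n$.

Evaluate the Taylor remainder on $v^{\otimes k}$, with $\|v\|_2\le1$. By Taylor's theorem, it is bounded by $b^{p-k}M_p$ and is Lipschitz in $u$ with the same constant. It is Lipschitz in $v$ with at most twice that constant. Lemma 3(c) gives the last term. □

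## B Proof of Theorem 1

**Part (a).** Apply Lemma 6 to each covering ball with $p=3$, $b=1/(12\sigma)$ and $x=\log(3\mathcal N/\delta)$. By Lemma 5, its last bracket is at most $Ch\sigma^k\sqrt d$. Since $x\le C(D+\log(1/\delta))\le Cn$, a union bound over the balls and over $k$ proves the claim. A ball of radius $r$ has such a cover with $\mathcal N\le(1+24\sigma r)^d$.

**Part (b).** Put $\alpha=1/(24hn)$ and $\eta=\alpha/|\mathcal A|$. Call $(s,a)$ *rare* at $\theta$ if $\pi_\theta(a|s)\le\eta$. Partition the pairs $(\theta,v)$ with $\|v\|_2=1$ into cells by recording, for every $(s,a)$:

- whether it is rare and, if it is not, $\log\pi_\theta(a|s)$ to precision $\eta$;
- $\partial_v\log\pi_\theta(a|s)$ to precision $\eta G_1$;
- $\partial_v^2\log\pi_\theta(a|s)$ to precision $\eta G_2$.

There are at most $(C/\eta)^{4|\mathcal S||\mathcal A|}\le e^{CD}$ cells.

Fix a cell and a representative $(\theta_0,v_0)$. Define the policy $\bar\pi=(\pi_{\theta_0}+\eta)/(1+\alpha)$. Throughout the cell, $\pi_\theta\le e^{2\alpha}\bar\pi$, and hence $\ell_\theta\le\bar\ell+t/12$.

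Under $\bar\pi$, the conditional mean of $\partial_{v_0}\log\pi_{\theta_0}$ is at most $\alpha G_1$ in absolute value. Let $S$ be the sum of these scores along the episode after subtracting their conditional means. By Lemma 3(a), $\xi=|S|/(2G_1\sqrt T)$ satisfies the hypothesis of Lemma 4. Throughout the cell,
$$|\partial_v\ell_\theta|\le|S|+2\alpha G_1T\le2\sigma Q,\qquad|\partial_v^2\ell_\theta|\le\sigma^2t.$$

For $k=0,1,2$, the quantities $\partial_v^kw_\theta$ are respectively
$$R\psi,\qquad R\psi'\,\partial_v\ell_\theta,\qquad R\big(\psi''\,(\partial_v\ell_\theta)^2+\psi'\,\partial_v^2\ell_\theta\big),$$
with $\psi$ and its derivatives evaluated at $\ell_\theta-y$. By (4), they are bounded by $Ch\sigma^kF_k$.

Let $\mathcal B$ be the event that the episode contains a rare pair. Each step has $\bar\pi$-probability at most $2\alpha$ of being rare, so $\bar P(\mathcal B)\le2\alpha h\le1/n$. Outside $\mathcal B$, the quantities $\ell_\theta,\partial_v\ell_\theta,\partial_v^2\ell_\theta$ differ from those of the representative by at most $t/n,\sigma t/n,\sigma^2t/n$. The mean value theorem and (4) therefore give
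$$|\partial_v^kw_\theta-\partial_{v_0}^kw_{\theta_0}|\le\Gamma:=Ch\sigma^kF_k\,(n^{-1}+\mathbf 1_{\mathcal B}).$$

Put $\Gamma_i=\sum_{\Pi_i}\Gamma$. Lemma 4 gives $\mathbb E\Gamma_1\le Ch\sigma^k/\sqrt n$ and $\mathbb E\exp(\Gamma_1/(Ch\sigma^k))\le e$. Moreover,
$$\sup_{\text{cell}}|\partial_v^kE_n(\theta)|\le|\partial_{v_0}^kE_n(\theta_0)|+\Big|\frac1n\sum_i(\Gamma_i-\mathbb E\Gamma_i)\Big|+2\mathbb E\Gamma_1.$$
Apply Lemma 3(b) to the first two terms with $x=C(D+\log(1/\delta))$, using Lemma 5(i) for the first. A union bound over the cells and over $k$ completes the proof. □

## C Proof of Theorem 2

We first build a family of MDPs indexed by $\omega\in\{\pm1\}^K$. It is also used in Appendix D.

**The MDPs.** Let $N=\lceil h\rceil$. The first action selects one of $K$ branches. The agent then takes two blocks of $N$ actions in $\{\pm1\}$, and the state records all choices. For $i=1,2$, let $Y_i=\sin(N^{-1/2}\Sigma_i)$, where $\Sigma_i$ is the sum of block $i$.

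At the end of branch $j$, the process enters an absorbing state of reward one with probability
$$\tfrac12+c_{j0}+c_{j1}Y_1+c_{j2}Y_1Y_2,\qquad\text{where }|c_{j0}|+|c_{j1}|+|c_{j2}|\le\tfrac14.$$
Otherwise it enters an absorbing state of reward zero. All other rewards vanish. One coefficient in branch $j$ equals $\omega_j\eta$, and the others are known. Write $P_j(x)=c_{j0}+c_{j1}x+c_{j2}x^2$.

Success has discounted value $W=\gamma^{2N+1}/(1-\gamma)$, and $W\asymp h$ because $\gamma\ge1/2$. A common action set is $\{1,\dots,K\}\times\{\pm1\}$, with unused components chosen uniformly.

**The policies.** Put $L=d+\log(3K)$, and take centers $z_1,\dots,z_K\in\mathbb R^d$ at mutual distance at least $5L$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[4,\infty)$. Put $\varphi(x)=x\chi(16x^2)$.

Branch $j$ is selected with softmax logit $\log(3K)\,\chi(\|\theta-z_j\|_2^2/L^2)$. Its binary actions are independent with mean
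$$\beta_j(\theta)=\varphi\big((\theta-z_j)_1\big)\,\chi\big(4\|\theta-z_j\|_2^2/L^2\big)\in[-\tfrac12,\tfrac12].$$

The first three derivatives of each radial cutoff have Frobenius norms at most $C/L$, $C\sqrt d/L^2$ and $C\sqrt d/L^3$. Near any parameter, at most one logit varies. Thus Assumption 1 holds with $p=3$ and absolute constants.

**The objective.** With $\alpha=N^{-1/2}$, a block with action mean $\beta$ has
$$\mathbb EY_i=u(\beta):=\operatorname{Im}(\cos\alpha+\mathrm i\beta\sin\alpha)^N.$$
The function $u$ is odd, and
$$|u'|\le\sqrt N\ \text{ and }\ |u''|\le N\ \text{ on }[-1,1],\qquad u'\ge\sqrt N/4\ \text{ on }[-\alpha/2,\alpha/2].\tag{6}$$
For the last bound, write $u'=N\sin\alpha\,\operatorname{Re}(\cos\alpha+\mathrm i\beta\sin\alpha)^{N-1}$. The power has modulus at least $\cos^N\alpha\ge1/2$, and its argument has size at most $(\tan1)/2<\pi/4$. Also $\sin\alpha\ge0.84\alpha$.

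Independence of the blocks gives
$$V(\theta)=W\sum_j\pi_\theta(j)\Big(\tfrac12+P_j\big(u(\beta_j(\theta))\big)\Big).$$
On $B(z_j,1/4)$, the branch probabilities are constant, $\pi_\theta(j)=3K/(4K-1)\ge3/4$, and all other $\beta_i$ vanish. On this ball,
$$V(\theta)=\text{const}+W_*P_j\big(u((\theta-z_j)_1)\big),\qquad\tfrac34W\le W_*\le W.\tag{7}$$

The next lemma is a version of a familiar bound from noisy computation; see [17].

**Lemma 7.** *If $\eta\le\frac1{10}\sqrt{\log(K/\delta)/n}$, no algorithm using at most $nK$ episodes in expectation recovers $\omega$ with probability at least $1-\delta$ for every $\omega$.*

*Proof.* Suppose an algorithm does, and call its output $\hat\omega$. Let $\omega^j$ be $\omega$ with coordinate $j$ flipped. Reindexing gives
$$\sum_\omega\sum_j\mathbb P_{\omega^j}(\hat\omega=\omega)=\sum_\omega\sum_j\mathbb P_\omega(\hat\omega=\omega^j)\le2^K\delta.$$
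Hence, for some $\omega$, the numbers $q_j=\mathbb P_{\omega^j}(\hat\omega=\omega)$ sum to at most $\delta$.

Let $n_j$ count the episodes that reach the random transition of branch $j$. Under $\omega$ and $\omega^j$, its success probabilities lie in $[1/4,3/4]$ and differ by at most $2\eta$. Their Kullback–Leibler divergence is therefore at most $22\eta^2$. The chain rule and data processing [18, Lemma 1] give
$$22\eta^2\,\mathbb E_\omega n_j\ge\mathrm{kl}\big(\mathbb P_\omega(\hat\omega=\omega),q_j\big)\ge\tfrac34\log(1/q_j)-\log2.$$
Summing over $j$ and using Jensen's inequality,
$$22\eta^2nK\ge K\big(\tfrac34\log(K/\delta)-\log2\big)\ge\tfrac K4\log(K/\delta).$$
This contradicts the bound on $\eta$. □

*Proof of Theorem 2.* Take $K=\lceil r^{d/4}\rceil$. Since $r\ge Cd^2$, we have $5L\le r^{3/4}$. A maximal $5L$-separated subset of $B(0,r)$ has at least $(r/(5L))^d\ge r^{d/4}$ points, so the centers fit in this ball.

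Let $\eta=\frac1{10}\sqrt{\log(K/\delta)/n}\le1/4$ and $P_j(x)=\omega_j\eta x^k$. If $k=0$, then $\omega_j(V(z_j)-W/2)\ge W\eta/2$. If $k=1$ or $2$, then (6) and (7) give
$$\omega_j\,\partial_1^kV(z_j)=k!\,W_*\eta\,u'(0)^k\ge c\eta h^{1+k/2}.$$
A uniform error below $c\eta h^{1+k/2}$ would thus reveal $\omega$ from queries at the $K$ centers. By Lemma 7, this cannot happen with probability at least $1-\delta$ for every $\omega$. □

*Remark 3.* A small MDP shows that no landscape of budget $n$ attains the Hessian bound stated in [5, Theorem 3]. Take a cycle of length $\lceil\sqrt h\rceil$, started at $0$, and put $\alpha=2\pi/\lceil\sqrt h\rceil$. Actions $\pm1$ have mean $\varphi(\theta_1)$, where $\theta_1$ is the first coordinate, and the other coordinates are unused.

From position $x$, the walk takes the chosen step with probability $\gamma$. Otherwise it is absorbed, in a state of reward one with probability $\frac12+\omega\eta\cos(\alpha x)$ and in a state of reward zero if not. Summing over the absorption time gives, near $\theta=0$,
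$$V(\theta)=\text{const}+\omega\eta\gamma\operatorname{Re}\frac1{1-\gamma^2(\cos\alpha+\mathrm i\theta_1\sin\alpha)}.$$
Consequently,
$$\partial_1^2V(0)=-\frac{2\omega\eta\gamma^5\sin^2\alpha}{(1-\gamma^2\cos\alpha)^3},$$
which has size of order $\eta h^2$ for large $h$.

Each episode contains at most one draw that depends on $\omega$, so the proof of Lemma 7 applies with $K=1$. For some $\omega$, the Hessian error is at least $ch^2/\sqrt n$ with probability greater than $1/4$. Here $|\mathcal S||\mathcal A|=O(\sqrt h)$. With $n=\lceil h^4\rceil$, $r=1$ and $H\asymp h\log h$, the bound stated in [5] would be $O(h^{7/4}\log h/\sqrt n)$, which is smaller for large $h$.

## D Proof of Theorem 5

Use the construction of Appendix C with $d=1$ and $K=m$. Put $\lambda=32\zeta/(WN)\asymp\zeta/h^2$. The hypothesis on $\zeta$ ensures $\lambda\le1/8$.

**Part (a).** Let $\eta=\frac1{10}\sqrt{\log(m/\delta)/n}$ and $P_j(x)=-\lambda x^2+\omega_j\eta x$. The hypothesis on $n$ ensures $x_0:=\eta/(2\lambda)\le1/512$.

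For $|\theta-z_j|\le1/(64\sqrt N)$, (6) gives $|u-\omega_jx_0|\le1/32$, where $u$ is evaluated at $\theta-z_j$. By (7),
$$V''=-2\lambda W_*\big((u')^2+(u-\omega_jx_0)u''\big)\le-\lambda W_*N/16\le-\zeta.$$

Let $\Delta$ solve $u(\Delta)=x_0$ in this range. By (6),
$$x_0/\sqrt N\le\Delta\le4x_0/\sqrt N\le1/(128\sqrt N).$$
Thus $\theta_j=z_j+\omega_j\Delta$ is a local maximum with gap at least $\zeta$ on $B(\theta_j,1/(128\sqrt N))$, and $\Delta\asymp h^{3/2}\zeta^{-1}\sqrt{\Lambda/n}$.

If $\tilde V$ resolves $\theta_j$ at scale $\Delta$, its derivative is positive at the left endpoint of $B(\theta_j,\Delta)$ and negative at the right endpoint. The point $z_j$ is the left endpoint when $\omega_j=1$ and the right endpoint when $\omega_j=-1$. Hence $\operatorname{sign}\tilde V'(z_j)=\omega_j$. Resolving all $m$ maxima would reveal $\omega$ from $m$ queries, and Lemma 7 gives the claim.

**Part (b).** Take $P_j(x)=\omega_j\lambda x^2$ and $\eta=\lambda$. The same computation with $x_0=0$ shows that $\theta_j=z_j$ is a local extremum with the required gap. It is a minimum if $\omega_j=1$ and a maximum otherwise.

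Resolution at any prescribed scale $\Delta$ forces $\operatorname{sign}\tilde V'(z_j+\Delta)=\omega_j$. The condition $n\le ch^4\zeta^{-2}\Lambda$ implies $\lambda\le\frac1{10}\sqrt{\log(m/\delta)/n}$, so Lemma 7 applies again. □
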